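# A SHARP COERCIVITY THRESHOLD FOR PERTURBED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and He showed that a variational inequality on a closed convex set $K\subset\mathbb R^n$, with an upper semicontinuous mapping having nonempty compact convex values, stays solvable along every direction $q$ interior to the barrier cone, provided that a coercivity condition holds with bounded test points. We determine how fast the test points may grow. Let $K$ be unbounded, and let the test point for $x$ have norm below $\rho(\|x\|)\le\|x\|$. There is an explicit number $\theta(q)$ such that solvability persists if $\liminf\rho(t)/t<\theta(q)$, and fails for an affine mapping of rank one if $\liminf\rho(t)/t>\theta(q)$. We also characterize, for every $K$ and $\rho$, the continuous perturbations that always preserve solvability. Under the weakest condition, $\rho(t)=t$, on an unbounded set with interior in dimension at least two, the only affine ones are the Tikhonov terms $cx$ with $c\ge0$.

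**Key words:** *variational inequality, coercivity condition, perturbation, barrier cone, Tikhonov regularization, counterexample*

**Mathematics Subject Classification:** *90C31; 47J20; 90C33.*

## 1 Introduction

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:K\rightrightarrows\mathbb R^n$. The problem VI$(F,K)$ asks for $x\in K$ and $\xi\in F(x)$ with

$$\langle\xi,y-x\rangle\ge0,\quad\forall\,y\in K.\tag{1.1}$$

We write $\mathrm{Sol}(F,K)$ for the set of such $x$. On an unbounded set, solvability is usually obtained from a coercivity condition: each distant $x\in K$ should have a *test point* $y\in K$ with $\sup_{\xi\in F(x)}\langle\xi,y-x\rangle\le0$. In the notation of [12], condition (B1) keeps the test points in a fixed ball, while (A1) asks only that $\|y\|<\|x\|$. For single-valued complementarity problems these are the conditions of Karamardian [9] and Isac [8]. The set-valued forms come from [1].

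Several works ask whether such conditions also make perturbed problems solvable, without monotonicity. In [7], (A1) is used for the Tikhonov perturbation $F(x)+\varepsilon x$. In [11] and [10], weak coercivity conditions are paired with suitable regularization and penalty terms for equilibrium problems. Extending [6, Corollary 5.5.12], Li and He [12] handled all small continuous perturbations under the strict form of (A1). Under (B1) they obtained a second result: for each $q$ in the interior of the barrier cone of $K$,

$$\mathrm{Sol}(F-\varepsilon q,K)\cap\{x:\|x\|\le1/\varepsilon\}\neq\emptyset\quad\text{for all small }\varepsilon>0.\tag{1.2}$$

Mixed variational inequalities in Banach spaces are treated in the same spirit in [15].

These results give sufficient conditions. The two theorems of [12] suggest a common strengthening, namely (1.2) under (A1). We show that this is false and locate the point between (B1) and (A1) at which (1.2) breaks down. To do so, we require $\|y\|<\rho(\|x\|)$ for a given function $\rho$. We know of no earlier necessary condition on this scale. All positive results below concern upper semicontinuous mappings with nonempty compact convex values; Remark 3.11 explains this choice.

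There are two main results. Theorem 3.1 says that a continuous perturbation $G$ preserves solvability for all mappings satisfying the condition exactly when every path to infinity in $K$ meets an explicit closed set $Z(G)$. Theorem 3.6 treats a direction $q$ interior to the barrier cone of an unbounded $K$. It shows that the critical value of $\liminf_{t\to\infty}\rho(t)/t$ is

$$\theta(q):=\frac{\min\{\langle-q,z\rangle:z\in K_\infty,\ \|z\|=1\}}{\max\{\langle-q,z\rangle:z\in K_\infty,\ \|z\|=1\}},\tag{1.3}$$

where $K_\infty$ is the recession cone. Below this value, (1.2) holds with a constant radius in place of $1/\varepsilon$. Above it, there is an affine counterexample of rank one. Consequently, if such directions exist and $\dim K_\infty\ge2$, then (1.2) holds for all of them precisely when $\liminf\rho(t)/t=0$.

For (A1) itself we prove more. If $n\ge2$ and $K$ is unbounded with nonempty interior, every polynomial perturbation not of the form $p(x)x$ destroys solvability for some smooth quasimonotone mapping satisfying (A1) (Theorem 3.3).

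## 2 Preliminary Results

The norm is Euclidean, $K_t:=\{x\in K:\|x\|\le t\}$, and $\operatorname{ri}K$ is the relative interior of $K$. Let $x_0$ be the point of least norm in $K$. Moving toward $x_0$ shows that

$$\{y\in K:\|y\|<t\}\text{ is dense in }K_t\quad\text{whenever }t>\|x_0\|.\tag{2.1}$$

A *Kakutani mapping* is an upper semicontinuous mapping $K\rightrightarrows\mathbb R^n$ with nonempty compact convex values. It has a closed graph and is bounded on bounded sets. A single-valued $F$ is *quasimonotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$. In particular, a monotone mapping multiplied by a nonnegative function is quasimonotone.

**Definition 2.1.** A *radius function* is a continuous $\rho:[0,\infty)\to\mathbb R$ with $\|x_0\|<\rho(t)\le t$ for all large $t$. Its test sets are
$$T(x):=\{y\in K:\|y\|<\rho(\|x\|)\}.$$

From now on $\rho$ is a radius function. It determines the following coercivity condition.

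**(R$_\rho$)** For some $r>0$, each $x\in K\setminus K_r$ admits $y\in T(x)$ with $\sup_{\xi\in F(x)}\langle\xi,y-x\rangle\le0$.

Condition (A1) is the case $\rho(t)=t$. Condition (B1), which has $y\in K_r$ in place of $y\in T(x)$, holds if and only if (R$_\rho$) holds for some constant radius function.

**Definition 2.2.** A continuous $G:K\to\mathbb R^n$ is *$\rho$-admissible* if $\mathrm{Sol}(F+\varepsilon G,K)\ne\emptyset$ for every $\varepsilon>0$ and every Kakutani mapping $F$ satisfying (R$_\rho$). For any continuous $G$, put
$$Z(G):=\{x\in K:\langle G(x),y-x\rangle\le0\ \text{ for all }y\in T(x)\}.$$
A *path to infinity* is a continuous $\gamma:[0,\infty)\to K$ with $\|\gamma(t)\|\to\infty$.

The set $Z(G)$ is closed, since for fixed $y$ the conditions $y\in T(x)$ and $\langle G(x),y-x\rangle>0$ are open in $x$.

The next two lemmas are known. The first is the truncation argument used in [7, 12], and the second is a special case of the existence theory for quasi-variational inequalities [3]. We include their short proofs.

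**Lemma 2.3.** *Let $x\in\mathrm{Sol}(H,K_t)$. If some $y\in K$ satisfies $\|y\|<t$ and $\sup_{\xi\in H(x)}\langle\xi,y-x\rangle\le0$, then $x\in\mathrm{Sol}(H,K)$. This applies with $y=x$ when $\|x\|<t$.*

*Proof.* Take $\xi\in H(x)$ satisfying (1.1) on $K_t$, and let $z\in K$. For small $\lambda>0$ we have $(1-\lambda)y+\lambda z\in K_t$, so
$$0\le(1-\lambda)\langle\xi,y-x\rangle+\lambda\langle\xi,z-x\rangle\le\lambda\langle\xi,z-x\rangle.\qquad\square$$

**Lemma 2.4.** *Let $H$ be a Kakutani mapping and let $\tau:K\to(\|x_0\|,R]$ be continuous. Then some $x\in K$ satisfies $x\in\mathrm{Sol}(H,K_{\tau(x)})$.*

*Proof.* Let $C$ be a closed ball containing $H(K_R)$. On $K_R\times C$ consider
$$(x,\xi)\mapsto\Big(\operatorname*{argmin}_{y\in K_{\tau(x)}}\langle\xi,y\rangle\Big)\times H(x).$$
Its values are nonempty, compact and convex. If $x_k\to x$, every $z\in K$ with $\|z\|<\tau(x)$ lies in $K_{\tau(x_k)}$ for large $k$. Together with (2.1), this shows that the graph is closed. Kakutani's theorem gives a fixed point, whose first coordinate is the required $x$. □

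The last lemma turns an unsolvable problem into a coercive one whose perturbations are unsolvable.

**Lemma 2.5.** *Let $G:K\to\mathbb R^n$ be continuous, and let $H:\mathbb R^n\to\mathbb R^n$ be $C^\infty$ with $\mathrm{Sol}(H,K)=\emptyset$. Suppose that all points of $Z(-H)$ of sufficiently large norm lie in $\operatorname{ri}K\setminus Z(G)$. Then there is a $C^\infty$ function $\varphi\ge0$ such that $F:=\varphi H$ satisfies (R$_\rho$) and*
$$\mathrm{Sol}(F+\varepsilon G,K)=\emptyset,\quad\forall\,\varepsilon\in(0,1].\tag{2.2}$$

*Proof.* Consider the closed set
$$\Sigma:=\{(x,\sigma)\in K\times[0,\infty):x\in\mathrm{Sol}(\sigma H+G,K)\}.$$
If $(x_k,\sigma_k)\in\Sigma$, $x_k\to x$ and $\sigma_k\to\infty$, then dividing the inequalities by $\sigma_k$ gives $x\in\mathrm{Sol}(H,K)$, which is impossible. Thus $\sigma$ stays bounded on $\Sigma$ when $x$ does. It follows that the projection $E$ of $\Sigma$ onto $K$ is closed. A partition of unity also gives a positive $C^\infty$ function $\psi$ with $\psi(x)>\sigma$ for all $(x,\sigma)\in\Sigma$.

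Choose $r>0$ so that $x_0\in T(x)$ whenever $\|x\|\ge r$, and so that the closed set
$$B:=\{x\in Z(-H):\|x\|\ge r\}$$
lies in $\operatorname{ri}K\setminus Z(G)$. We claim that $B\cap E=\emptyset$. Suppose $x\in B$ and $(x,\sigma)\in\Sigma$. Since $x\in\operatorname{ri}K$, the vector $\sigma H(x)+G(x)$ is orthogonal to $K-x$. Hence
$$\langle G(x),y-x\rangle=-\sigma\langle H(x),y-x\rangle\le0,\quad\forall\,y\in T(x),$$
which contradicts $x\notin Z(G)$.

Take a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ equal to $0$ on $B$ and to $1$ on $E$, and put $\varphi:=\chi\psi$. Let $x\in K\setminus K_r$. If $x\in B$, then $F(x)=0$ and $x_0$ is a test point. Otherwise some $y\in T(x)$ has $\langle H(x),y-x\rangle<0$, and this $y$ is a test point. So (R$_\rho$) holds.

Finally, if $x\in\mathrm{Sol}(F+\varepsilon G,K)$ with $0<\varepsilon\le1$, then $(x,\varphi(x)/\varepsilon)\in\Sigma$. This gives the contradiction $\varphi(x)=\psi(x)>\varphi(x)/\varepsilon\ge\varphi(x)$. □

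## 3 Solvability and Unsolvability under Perturbation

### 3.1 Perturbation by a Continuous Mapping

**Theorem 3.1.** *For a radius function $\rho$ and a continuous $G:K\to\mathbb R^n$, the following are equivalent.*

(i) *$K\setminus Z(G)$ contains no path to infinity.*

(ii) *$G$ is $\rho$-admissible.*

(iii) *For every $C^\infty$ mapping $F:\mathbb R^n\to\mathbb R^n$ satisfying (R$_\rho$), there is at least one $\varepsilon\in(0,1]$ with $\mathrm{Sol}(F+\varepsilon G,K)\neq\emptyset$.*

*Proof.* Clearly (ii) implies (iii).

(i)$\Rightarrow$(ii). Let $F$ be a Kakutani mapping satisfying (R$_\rho$) with constant $r$. Put $H:=F+\varepsilon G$, and suppose that $\mathrm{Sol}(H,K)=\emptyset$. Fix $r_0>\max\{r,\|x_0\|\}$ such that $\rho(t)\le t$ for $t\ge r_0$, and let
$$S:=\{x\in K:\|x\|\ge r_0,\ x\in\mathrm{Sol}(H,K_{\|x\|})\}.$$
This set is closed, by (2.1) and because $H$ is locally bounded with closed graph. It is disjoint from $Z(G)$: at a common point $x$, the test point supplied by (R$_\rho$) would satisfy the hypothesis of Lemma 2.3 for $H$ and $t=\|x\|$.

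Cover each compact set $S\cap\{k\le\|x\|\le k+1\}$, $k=0,1,\dots$, by finitely many open balls that are centered in this set, have radius at most $1$, and miss $Z(G)$. Every bounded set meets only finitely many of the resulting balls. Joining two balls when they intersect therefore defines a locally finite graph.

If a component of this graph were infinite, König's lemma would give an infinite sequence of distinct balls, each meeting the next. Their centers tend to infinity. The segment between consecutive centers lies in $K$ and in the union of the two balls. We would obtain a path to infinity in $K\setminus Z(G)$, contrary to (i). So all components are finite.

Only finitely many components contain a ball meeting $K_{r_0}$. Let $W$ be the union of all balls in these components. It is bounded, open, and disjoint from every other ball of the cover. Hence $S_0:=S\cap W$ and $S_1:=S\setminus W$ are disjoint closed sets, and $S_1$ has no point of norm $r_0$.

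Choose $R>r_0$ exceeding the norm of every point of $W$, and a continuous $\tau:K\to[r_0,R]$ with $\tau=R$ on $S_0$ and $\tau=r_0$ on $S_1$. Then
$$\|x\|\neq\tau(x),\quad\forall\,x\in S.\tag{3.1}$$
Lemma 2.4 gives $x\in\mathrm{Sol}(H,K_{\tau(x)})$. Since $\mathrm{Sol}(H,K)=\emptyset$, Lemma 2.3 forces $\|x\|=\tau(x)$. Thus $x\in S$, contradicting (3.1).

(iii)$\Rightarrow$(i). Suppose $\gamma$ is a path to infinity in $K\setminus Z(G)$. Let $A$ be the affine hull of $K$. The set $U:=\operatorname{ri}K\setminus Z(G)$ is open in $A$, and we may assume that $\gamma$ lies in $U$. Indeed, fix $b\in\operatorname{ri}K$ and replace $\gamma(t)$ by
$$\gamma(t)+\frac{\min\{1,\operatorname{dist}(\gamma(t),Z(G))\}}{2+2\|b-\gamma(t)\|}\,(b-\gamma(t)),$$
where the distance to the empty set is $+\infty$.

For $k=0,1,\dots$, choose $\delta_k\in(0,1]$ so that the $\delta_k$-neighborhood $V_k$ of $\gamma([k,k+1])$ in $A$ lies in $U$. Each $V_k$ is connected, and each bounded set meets only finitely many $V_k$. There is a $C^\infty$ diffeomorphism $h_k$ of $A$ that is the identity outside $V_k$ and sends $\gamma(k+1)$ to $\gamma(k)$. To obtain it, join the two points by a finite chain of balls in $V_k$ and compose flows compactly supported in those balls, as in the homogeneity lemma of [13, §4].

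Put $a:=\gamma(0)$ and $\Phi_k:=h_0\circ\dots\circ h_{k-1}$. Then $\gamma(k)$ is the only point that $\Phi_k$ sends to $a$. Since $\Phi_{k+1}=\Phi_k\circ h_k$, the sequence $(\Phi_k)$ is eventually constant on every bounded set. Its limit $\Phi:A\to A$ is therefore $C^\infty$, and it is the identity outside $U$. It omits the value $a$, because $\Phi(x)=a$ would imply $x=\gamma(k)$ for all large $k$.

Define $H:=\Phi-a$ on $A$, and extend $H$ to $\mathbb R^n$ by composing with the orthogonal projection onto $A$. At a point of $\operatorname{ri}K$, the vector $H(x)$ is nonzero and parallel to $A$, so $x\notin\mathrm{Sol}(H,K)$. At any other point of $K$ we have $\langle H(x),a-x\rangle=-\|x-a\|^2<0$. Thus $\mathrm{Sol}(H,K)=\emptyset$.

If $x\in K\setminus U$ has large norm, then $x_0\in T(x)$ and
$$\langle H(x),x_0-x\rangle=\langle x-a,x_0-x\rangle<0,$$
so $x\notin Z(-H)$. Lemma 2.5 now produces a mapping that violates (iii). □

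**Corollary 3.2.** *Let $K=\mathbb R^n$, let $\rho(t)=\lambda t$ with $0<\lambda\le1$, and let $M$ be an invertible matrix. Then $G(x)=Mx$ is $\rho$-admissible if and only if*
$$\lambda\le\min_{x\ne0}\frac{\langle Mx,x\rangle}{\|Mx\|\,\|x\|}.$$
*For symmetric positive definite $M$ with condition number $\kappa$, the right side is $2\sqrt\kappa/(1+\kappa)$.*

*Proof.* Here $Z(G)=\{x:\langle Mx,x\rangle\ge\lambda\|x\|\|Mx\|\}$ is a cone, so its complement is empty or contains a half-line. Apply Theorem 3.1. The last assertion is Kantorovich's inequality together with its equality case. □

Under (A1), polynomial perturbations admit counterexamples with more structure.

**Theorem 3.3.** *Let $n\ge2$ and let $K$ be unbounded with nonempty interior. Let $G$ be a polynomial mapping that is not of the form $p(x)x$ with $p$ a scalar polynomial. Then some quasimonotone $C^\infty$ mapping $F$ satisfies (A1) and (2.2).*

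*Proof.* Take $\rho(t)=t$. At least one polynomial $D(x):=x_1G_j(x)-x_jG_1(x)$ is nonzero. Otherwise $x_1$ would divide $G_1$, and $G$ would have the excluded form. If $0\ne x\in Z(G)\cap\operatorname{int}K$, then $\langle G(x),h\rangle\le0$ whenever $\langle x,h\rangle<0$. So $G(x)$ is a multiple of $x$, and $D(x)=0$.

Let $v$ be a unit recession direction of $K$, and let $P$ be the orthogonal projection onto $v^\perp$. For $a\in v^\perp$ and $t>0$ put
$$c_a(t):=tv+\frac{t}{t+1}\,a.$$
The map $(a,t)\mapsto c_a(t)$ is a homeomorphism onto an open half-space. Hence the image of $P(\operatorname{int}K)\times(0,\infty)$ is a nonempty open set, on which $D$ cannot vanish identically. Fix $a\in P(\operatorname{int}K)$ such that the rational function $t\mapsto D(c_a(t))$ is nonzero.

For large $t$, the set $K$ contains a ball of fixed radius about $a+tv$, while $c_a(t)-(a+tv)\to0$. Therefore
$$c_a(t)\in\operatorname{int}K\setminus Z(G)\quad\text{for all large }t.\tag{3.2}$$

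Consider the convex function $f(x):=\frac12\|Px-a\|^2-\langle v,x\rangle$ and its gradient $H(x)=Px-a-v$. Since $\langle H(x),v\rangle=-1$, we have $\mathrm{Sol}(H,K)=\emptyset$. Moreover $H(c_a(t))=-c_a(t)/t$, so $c_a(t)$ is the unique minimizer of $f+\|\cdot\|^2/(2t)$ on $\mathbb R^n$.

Let $x\in Z(-H)$ have large norm, and choose a large $t$ with $\|c_a(t)\|=\|x\|$. By (2.1), $x\in\mathrm{Sol}(H,K_{\|x\|})$, so convexity gives $f(x)\le f(c_a(t))$. Uniqueness of the minimizer yields $x=c_a(t)$. By (3.2), Lemma 2.5 applies. The resulting $F=\varphi H$ is quasimonotone because $H$ is monotone. □

**Corollary 3.4.** *For $n$ and $K$ as in Theorem 3.3 and $\rho(t)=t$, an affine $G$ is $\rho$-admissible if and only if $G(x)=cx$ with $c\ge0$.*

*Proof.* Theorem 3.3 excludes every affine mapping other than $cx$. If $c\ge0$, then $Z(G)=K$. If $c<0$, then $Z(G)=\{x_0\}$. Apply Theorem 3.1. □

**Remark 3.5.** On these sets, the Tikhonov term in [7] cannot be replaced under (A1) by a nonzero constant, or even by $x-b$ with $b\ne0$. Also, the strict inequality in the coercivity condition of [12, Theorem 3.1] cannot be weakened, even for a single prescribed nonzero direction.

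Two ingredients of Theorem 3.1 are classical. Behind (i)$\Rightarrow$(ii) is the continuation principle of Browder [2], applied to truncated complementarity problems by Eaves [5]. Pushing a zero to infinity along a path is the usual way to build a nonvanishing vector field on a noncompact manifold. Lemma 2.5 is what reconciles that construction with coercivity.

### 3.2 Perturbation in a Fixed Direction

In this subsection $K$ is unbounded. Its barrier cone $\operatorname{barr}K$ consists of the $q$ for which $\langle q,\cdot\rangle$ is bounded above on $K$. By [14, Corollary 13.3.4],
$$\operatorname{int}(\operatorname{barr}K)=\{q:\langle q,z\rangle<0\text{ for all }z\in K_\infty\setminus\{0\}\}.$$
On this set, (1.3) defines a number $\theta(q)\in(0,1]$. We also use that if $x_k\in K$ and $\|x_k\|\to\infty$, then every cluster point of $x_k/\|x_k\|$ belongs to $K_\infty$.

**Theorem 3.6.** *Let $K$ be unbounded, $q\in\operatorname{int}(\operatorname{barr}K)$, and $\ell:=\liminf_{t\to\infty}\rho(t)/t$.*

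(i) *If $\ell<\theta(q)$, then for every Kakutani mapping $F$ satisfying (R$_\rho$) there is $R>0$ with*
$$\mathrm{Sol}(F-\varepsilon q,K)\cap K_R\ne\emptyset,\quad\forall\,\varepsilon>0.\tag{3.3}$$

(ii) *If $\ell>\theta(q)$, then some affine $F$ with linear part of rank one satisfies (R$_\rho$) and*
$$\mathrm{Sol}(F-\varepsilon q,K)=\emptyset,\quad\forall\,\varepsilon\in(0,1].$$
*There is also a continuous, piecewise affine, quasimonotone $F$ with these two properties.*

(iii) *If $K$ is a cone, the constant mapping $-q$ is $\rho$-admissible if and only if $\rho(t)\le\theta(q)t$ for some sequence of values $t\to\infty$.*

*Proof.* Put $d:=-q$. Let $\alpha$ and $\beta$ be the minimum and maximum of $\langle d,\cdot\rangle$ over the unit vectors of $K_\infty$, attained at $v$ and $p$ respectively. Then $\alpha>0$ and $\theta(q)=\alpha/\beta$.

(i) Choose $\lambda>\ell$ and $\delta>0$ with $\lambda(\beta+\delta)<\alpha-\delta$; in particular $\lambda<1$. The fact about cluster points gives a constant $C$ such that
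$$(\alpha-\delta)\|x\|-C\le\langle d,x\rangle\le(\beta+\delta)\|x\|+C,\quad\forall\,x\in K.$$
With $r$ as in (R$_\rho$), pick $R>\max\{r,\|x_0\|\}$ such that
$$\rho(R)\le\lambda R\quad\text{and}\quad(\beta+\delta)\lambda R+C\le(\alpha-\delta)R-C.$$

Given $\varepsilon>0$, Lemma 2.4 provides $x\in\mathrm{Sol}(F+\varepsilon d,K_R)$. If $\|x\|<R$, Lemma 2.3 applies directly. If $\|x\|=R$, its test point $y$ satisfies $\|y\|<\lambda R$, hence $\langle d,y-x\rangle\le0$, and Lemma 2.3 applies again.

(ii) Put $w:=d-\alpha v$. Then $\langle w,v\rangle=0$, and every unit vector $z\in K_\infty$ other than $v$ satisfies
$$\langle w,z\rangle\ge\alpha(1-\langle v,z\rangle)>0.\tag{3.4}$$
Since $\alpha/\beta<\ell\le1$, we have $p\ne v$, so $w\neq0$.

Fix $\lambda\in(\alpha/\beta,\ell)$. For small $\eta>0$, the vector $u:=d-\eta w$ satisfies
$$\langle u,z\rangle>0\ \text{ on }K_\infty\setminus\{0\},\qquad\lambda\langle u,p\rangle>\alpha=\langle u,v\rangle.\tag{3.5}$$
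Then $\langle u,x\rangle\to\infty$ as $\|x\|\to\infty$ in $K$, so $\langle u,\cdot\rangle$ has a minimizer $\bar y$ on $K$. Define
$$s(x):=\langle w,x-\bar y\rangle-2,\qquad F(x):=s(x)\,u.$$

We first verify (R$_\rho$). Because $\lambda<\ell$, both $\bar y$ and $y(x):=\bar y+\lambda\|x\|p$ lie in $T(x)$ when $\|x\|$ is large. Where $s(x)\ge0$, the point $\bar y$ is a test point. Where $s(x)<0$, it suffices to show that $\langle u,y(x)-x\rangle\ge0$ for large $\|x\|$.

If this fails, there are $x_k\in K$ with $\|x_k\|\to\infty$, $s(x_k)<0$, $\langle u,y(x_k)-x_k\rangle<0$ and $x_k/\|x_k\|\to z\in K_\infty$. Then $\langle w,z\rangle\le0$, so $z=v$ by (3.4). But now (3.5) gives
$$\frac{\langle u,y(x_k)-x_k\rangle}{\|x_k\|}\to\lambda\langle u,p\rangle-\alpha>0,$$
a contradiction.

Next suppose $x\in\mathrm{Sol}(F+\varepsilon d,K)$ with $0<\varepsilon\le1$. We have
$$F(x)+\varepsilon d=(s(x)+\varepsilon)u+\varepsilon\eta w.$$
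Taking $y=x+v$ in (1.1) gives $s(x)+\varepsilon\ge0$. Taking $y=\bar y$ then gives
$$\varepsilon\eta\langle w,x-\bar y\rangle\le(s(x)+\varepsilon)\langle u,\bar y-x\rangle\le0.$$
So $s(x)\le-2$, contradicting $s(x)\ge-\varepsilon$.

Both arguments remain valid for $F(x)=\min\{s(x),0\}\,u$. This mapping is a nonnegative function times the constant $-u$, so it is quasimonotone.

(iii) Here $K=K_\infty$, and a point $x\in K$ of large norm lies in $Z(d)$ exactly when $\langle d,x\rangle\ge\beta\rho(\|x\|)$. If $t$ is large and $\rho(t)\le\theta(q)t$, then $Z(d)$ contains every point of $K$ of norm $t$. If this happens along a sequence $t\to\infty$, every path to infinity meets $Z(d)$. Otherwise $tv\notin Z(d)$ for all large $t$. Theorem 3.1 completes the proof. □

**Corollary 3.7.** *Assume $\operatorname{int}(\operatorname{barr}K)\neq\emptyset$ and $\dim K_\infty\ge2$. Then (1.2) holds for all $q\in\operatorname{int}(\operatorname{barr}K)$ and all Kakutani mappings satisfying (R$_\rho$) if and only if*
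$$\liminf_{t\to\infty}\rho(t)/t=0.$$
*The same equivalence holds if only affine mappings are considered.*

*Proof.* Sufficiency follows from Theorem 3.6(i). For necessity, by Theorem 3.6(ii) it is enough to show that $\inf_q\theta(q)=0$. Fix one $q$, take $d,\alpha,v$ as in the preceding proof, and put $w:=d-\alpha v$. There is a unit vector $z\in K_\infty$ other than $v$, and $\langle w,z\rangle>0$ as in (3.4). For $\sigma>0$, the vector $q_\sigma:=-(w+\sigma d)$ lies in $\operatorname{int}(\operatorname{barr}K)$, and
$$\theta(q_\sigma)\le\frac{\sigma\alpha}{\langle w,z\rangle}\to0\quad\text{as }\sigma\downarrow0.\qquad\square$$

**Example 3.8.** For $K=\mathbb R^n_+$ we have $\theta(q)=\min_i|q_i|/\|q\|$. Thus, for $\rho(t)=\lambda t$ with $0<\lambda\le1$, the constant $(1,\dots,1)$ is $\rho$-admissible exactly when $\lambda\le1/\sqrt n$.

The failure under (A1) is already visible in a linear complementarity problem on $\mathbb R^2_+$. Let
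$$F(x)=s(x)\,(1,1),\qquad s(x)=2x_1-x_2-1,\qquad q=-(2,1).$$
Let $\|x\|>2$. If $s(x)\ge0$, take $y=0$. If $s(x)<0$, then $x_1\ne x_2$, and $y=\frac{x_1+x_2}{2}(1,1)$ is a test point of smaller norm. So (A1) holds.

A solution for $F-\varepsilon q=(s+2\varepsilon,\,s+\varepsilon)$ must have $s(x)+\varepsilon\ge0$. Complementarity then forces $x_1=0$, so $s(x)\le-1$. Hence there is no solution for $0<\varepsilon<1$.

When $K_\infty$ is a ray, $\theta(q)=1$, and the threshold depends on lower-order terms of $\rho$. Theorem 3.1 detects these as well.

**Example 3.9.** Let $n\ge2$, $m>1$ and $K=\{(x',x_n):x_n\ge\|x'\|^m\}$. Then $-q$ is $\rho$-admissible for every $q\in\operatorname{int}(\operatorname{barr}K)$ if and only if
$$\limsup_{t\to\infty}\frac{t-\rho(t)}{t^{1/m}}=\infty.\tag{3.6}$$

To see this, scale $d=-q$ to the form $(h,1)$. For $x\in K$ of large norm $t$ and $y\in T(x)$,
$$\langle d,x\rangle\ge t-(1+\|h\|)t^{1/m},\qquad\langle d,y\rangle\le\rho(t)+\|h\|t^{1/m}.$$
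Under (3.6), therefore, $Z(d)$ contains $\{x\in K:\|x\|=t\}$ along a sequence $t\to\infty$, and $d$ is $\rho$-admissible.

Conversely, suppose $t-\rho(t)\le Ct^{1/m}$ for all large $t$. Take $h=(C+1)e_1$, $x(\sigma)=(-\sigma e_1,\sigma^m)$ and $t=\|x(\sigma)\|$. Then $t\ge\sigma^m$ and $t^{1/m}/\sigma\to1$. Using points $y$ on the last coordinate axis, we get, for large $\sigma$,
$$\sup_{y\in T(x(\sigma))}\langle d,y-x(\sigma)\rangle\ge\rho(t)-\sigma^m+(C+1)\sigma\ge(C+1)\sigma-Ct^{1/m}>0.$$
So a tail of this path avoids $Z(d)$, and $d$ is not $\rho$-admissible.

Quasimonotonicity does not remove the threshold, by Theorem 3.6(ii). For subdifferentials, one of the motivating cases in [12], it does disappear.

**Proposition 3.10.** *Let $F=\partial f$ be the Clarke subdifferential of a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$. If $F$ satisfies (A1), then for every $q\in\operatorname{int}(\operatorname{barr}K)$ there is $R>0$ for which (3.3) holds.*

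*Proof.* Let $r$ be as in (A1). Given $z\in K$ and $\delta>0$, let $x$ minimize $f+\delta\|\cdot\|$ over $K_{\|z\|}$. Suppose $\|x\|>r$, and let $y$ be its test point. The upper directional derivative of this function at $x$ along $y-x$ is at most
$$\max_{\xi\in\partial f(x)}\langle\xi,y-x\rangle+\delta(\|y\|-\|x\|)<0,$$
which contradicts minimality. So $x\in K_r$, and $\min_{K_r}f\le f(z)+\delta\|z\|$. Letting $\delta\downarrow0$ shows that $f$ has a minimizer $\bar x$ on $K$.

The set $C:=\{x\in K:\langle q,x\rangle\ge\langle q,\bar x\rangle\}$ is compact. On $K\setminus C$, the function $f-\varepsilon\langle q,\cdot\rangle$ exceeds its value at $\bar x$, so its minimum over $K$ is attained at some $x\in C$. The necessary condition for a constrained minimum [4, §2.4] gives $0\in\partial f(x)-\varepsilon q+N_K(x)$, where $N_K$ is the normal cone. That is, $x\in\mathrm{Sol}(F-\varepsilon q,K)$. □

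**Remark 3.11.** Theorem 3.3 of [12] is stated for mappings with the *variational inequality property*, meaning that VI$(F,D)$ is solvable for every nonempty compact convex $D\subset K$. Its proof uses this property for $F-\varepsilon q$. That holds for Kakutani mappings, and it is also all that our proof of Theorem 3.6(i) needs. It does not follow from the property for $F$ alone, and the statement in [12] needs this extra hypothesis.

Indeed, let $K=\{x\in\mathbb R^2:x_2\ge x_1^2\}$ and $F(x)=(0,g(x))$, where $g(0)=1$ and $g(x)=1+x_1^2x_2^{-3/2}$ for $x\neq0$. Any minimizer of $x_2$ on $D$ solves VI$(F,D)$, and (B1) holds with test point $0$. Take $q=(1,-1)\in\operatorname{int}(\operatorname{barr}K)$. A solution $x$ of VI$(F-\varepsilon q,K)$ minimizes $y\mapsto-\varepsilon y_1+(g(x)+\varepsilon)y_2$ over $K$. Hence $x_1>0$, $x_2=x_1^2$, and
$$\varepsilon=2(g(x)+\varepsilon)x_1=2+2(1+\varepsilon)x_1>2.$$
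So the perturbed problem has no solution for $0<\varepsilon\le2$.
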